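# One Test Vector per Sign Pattern Makes Sparse Batch Reinforcement Learning Simpler to Analyze

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Hao, Duan, Lattimore, Szepesvári and Wang (2020): in a sparse linear Markov decision process, Lasso fitted Q-evaluation has an error bound with no polynomial dependence on the number of features. We test the Lasso optimality equation against one deterministic vector for each sign pattern. This replaces the two results from high-dimensional statistics that the original proof imports, and leaves only the scalar inequalities of Bernstein and Azuma–Hoeffding. The proof works at the sample size stated in the theorem, which is linear in the inverse restricted eigenvalue, whereas the original argument needs its square. We use a slightly larger regularization parameter than the printed one, and show that an increase is necessary. The guarantee for Lasso fitted Q-iteration follows from the same proof. Finally, we obtain the minimax lower bound for batch policy optimization from a single relative-entropy calculation.

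## 1 Introduction

In batch reinforcement learning (RL), a learner must evaluate or improve a policy using only logged transitions. With $d$ linear features, the amount of data needed generally grows linearly in $d$. Hao et al. (2020) showed that this cost can be avoided when an unknown set of $s\ll d$ features determines the transitions. Their main theorem (Section 4.1 of that paper) bounds the error of Lasso fitted Q-evaluation, up to logarithmic factors, by
$$
\frac{s}{C_{\min}(\Sigma,s)}\sqrt{\frac{\log(d/\delta)}{N(1-\gamma)^5}}
\qquad\text{provided that}\qquad
N\gtrsim\frac{s^2L\log(d/\delta)}{(1-\gamma)\,C_{\min}(\Sigma,s)}. \tag{1}
$$
Here $N$ is the number of transitions, $L$ the episode length, $\gamma$ the discount factor and $2\delta$ the failure probability. The quantity $C_{\min}(\Sigma,s)$ is the restricted eigenvalue of the feature covariance.

Their proof has four stages. It controls every entry of the empirical covariance, transfers the restricted eigenvalue to that matrix by a result of Bühlmann and van de Geer (2011), applies a Lasso error bound of Bickel et al. (2009), and unrolls the errors along trajectories of the target policy.

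### 1.1 Contributions

First, we prove (1) directly (Theorem 1). The Lasso error lies in a cone, which splits into at most $2^s$ convex pieces according to the signs of the relevant coordinates. On each normalized piece, we take the minimizer $u$ of the *population* quadratic form. It then suffices that the empirical covariance be accurate on this one vector, and the scalar Bernstein inequality shows that it is. No empirical restricted eigenvalue, perturbation lemma or imported Lasso bound is needed. A one-line recursion replaces the unrolling. The whole proof is in Appendix A.

Second, we settle two points in the statement. Our argument reaches the sample size in (1), which the entrywise argument does not (Remark 2). We also show that the printed regularization parameter is too small for (1) to hold (Proposition 1).

Third, we reprove both policy optimization results of Hao et al. (2020). The upper bound takes a few more lines (Theorem 2). The lower bound follows from a two-point argument that allows any restricted eigenvalue in $(0,1/2]$ and any episode length (Theorem 3). We do not treat their post model-selection estimator or their lower bound for policy evaluation.

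### 1.2 Related work

**Off-policy policy evaluation (OPE).** Duan and Wang (2020) analyze fitted Q-evaluation without sparsity. Propagating errors in the supremum norm is classical (Bertsekas and Tsitsiklis, 1996), and Hao et al. (2020) do so for policy optimization. The loss bound for greedy policies is due to Singh and Yee (1994). Our lower bound keeps the two states and the flat orthogonal features of Hao et al. (2020), and uses transition probabilities of order $1-\gamma$ as in Azar et al. (2013). It replaces their concentration analysis of the likelihood ratio by Le Cam's method (Tsybakov, 2009).

**Sparse learning in RL.** Related work covers online learning (Hao et al., 2021; Golowich et al., 2023), corrupted data (Tran et al., 2025) and sparse additive models (Zhao et al., 2026). These papers concern other settings or estimators. We know of no earlier simplification of the proof of (1).

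**Sparse linear regression.** Bounding the Lasso error through its optimality equation and a lower bound on $\|\hat\Sigma\beta\|_\infty$ over a cone is the cone invertibility method of Ye and Zhang (2010). Step 2 of our proof is their argument. The sensitivities of Gautier and Tsybakov (2011) are closely related, and fixing signs is a familiar way to make such quantities convex. Minimizers of the quadratic form over the cone appear in work on tight Lasso bounds (van de Geer, 2018). Concentration at a fixed vector, in place of a uniform isometry, is the theme of Candès and Plan (2011).

The usual passage from population to sample is entrywise (Bühlmann and van de Geer, 2011; Dobriban and Fan, 2016). Rudelson and Zhou (2013) obtain a better dependence on $s$ by a much longer argument, for i.i.d. rows and under stronger eigenvalue assumptions. Our contribution on this side is the short passage in Lemma 1.

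## 2 Preliminaries

**Notations.** Let $[d]=\{1,\dots,d\}$, and let $\beta_{\mathcal S}$ be the restriction of a vector $\beta$ to $\mathcal S\subseteq[d]$. Put $H=1/(1-\gamma)$, and let $\Pi$ clip a real number to $[0,H]$. As in Hao et al. (2020), $\lesssim$ and $\gtrsim$ hide constants and polylogarithmic factors.

### 2.1 Problem definition

A discounted Markov decision process (DMDP) has finite state and action sets $\mathcal X$ and $\mathcal A$, an unknown transition kernel $P$, a known reward $r:\mathcal X\times\mathcal A\to[0,1]$ and a discount factor $\gamma\in(0,1)$. Target and output policies are stationary and may be randomized.

We write $v^\pi,Q^\pi$ for the value functions of a policy $\pi$, and $v^*,Q^*$ for the optimal ones. All take values in $[0,H]$. A subscript $\xi_0$ denotes the average over an initial distribution $\xi_0$. Policy evaluation asks for an estimate of $v^\pi_{\xi_0}$, and policy optimization asks for a policy whose value is close to $v^*$.

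**Bellman operators.** Let $(PV)(x,a)=\sum_{x'}P(x'|x,a)V(x')$ and $(\mathsf A_\pi Q)(x)=\sum_a\pi(a|x)Q(x,a)$, and let $(\mathsf A_*Q)(x)=\max_aQ(x,a)$. All three maps are nonexpansive in the supremum norm, and
$$
Q^\pi=r+\gamma P\mathsf A_\pi Q^\pi,\qquad Q^*=r+\gamma P\mathsf A_*Q^*.
$$

### 2.2 Sparse linear Markov decision process

The learner knows a feature map $\phi:\mathcal X\times\mathcal A\to[-1,1]^d$.

**Assumption 1 (Sparse linear DMDP).** For some $\mathcal K\subseteq[d]$ with $|\mathcal K|\le s$ and some functions $\psi_k$, we have $P(x'|x,a)=\sum_{k\in\mathcal K}\phi_k(x,a)\psi_k(x')$.

**Assumption 2 (Data).** The data are $K$ independent episodes of $L$ transitions each, so that $N=KL$. The behavior policies may be unknown and nonstationary. The matrices
$$
G_k=\frac1L\sum_{h=0}^{L-1}\phi(x^{(k)}_h,a^{(k)}_h)\,\phi(x^{(k)}_h,a^{(k)}_h)^\top,\qquad k\in[K],
$$
have a common mean $\Sigma$.

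This is the setting of Hao et al. (2020). The bound on $\phi$ and the common mean are conventions used in their proofs, which we have made explicit.

## 3 Sparsity-Aware Off-Policy Policy Evaluation

Split the data into $T$ folds, each with $R=K/T$ episodes and $n=N/T$ transitions.

**Algorithm 1 (Lasso fitted Q-evaluation; Hao et al., 2020).**

1. Set $\hat w_0=0$ and $Q_0=r$.
2. For $t=1,\dots,T$, set $V_t=\Pi\mathsf A_\pi Q_{t-1}$. From the transitions $(x_i,a_i,x_i')$ of fold $t$, compute
$$
\hat w_t\in\operatorname*{argmin}_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\big(V_t(x_i')-\phi(x_i,a_i)^\top w\big)^2+\lambda\|w\|_1,
\qquad Q_t=r+\gamma\phi^\top\hat w_t.
$$
3. Output the average $\hat v$ of $\Pi Q_T(x,a)$ over $N$ fresh independent draws $x\sim\xi_0$, $a\sim\pi(\cdot|x)$.

## 4 Performance Bounds for Sparse Off-Policy Evaluation

All proofs are in the appendix.

**Definition 1 (Restricted eigenvalue).** The number $\kappa=C_{\min}(\Sigma,s)$ is the largest one such that $\beta^\top\Sigma\beta\ge\kappa\|\beta_{\mathcal S}\|_2^2$ whenever $|\mathcal S|\le s$ and $\|\beta_{\mathcal S^c}\|_1\le3\|\beta_{\mathcal S}\|_1$.

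Taking $\beta$ to be a coordinate vector shows that $\kappa\le1$.

### 4.1 Finite-sample error bound of Algorithm 1

**Theorem 1 (OPE error bound).** Let Assumptions 1 and 2 hold with $\kappa>0$. Fix $\delta\in(0,1)$, put $\ell=\log(4dT/\delta)$, and suppose that
$$
T\ge H\log N,\qquad N\ge\frac{171\,LT\,s(s+\ell)}{\kappa},\qquad\lambda=3H\sqrt{\frac{T\ell}{N}}. \tag{2}
$$
Then, with probability at least $1-2\delta$,
$$
|\hat v-v^\pi_{\xi_0}|\le74\,\eta,\qquad\text{where}\quad\eta=\frac{sH^2}{\kappa}\sqrt{\frac{T\ell}{N}}.
$$

**Remark 1.** With the original choice $T=\Theta(H\log(NH))$, the error bound and the sample size condition give (1), with the same powers of $s$, $\kappa$, $L$, $N$ and $1-\gamma$.

The proof rests on the following lemma. Let $\mathcal C=\{\beta:\|\beta_{\mathcal K^c}\|_1\le3\|\beta_{\mathcal K}\|_1\}$, and let $\hat\Sigma$ be the average of the $R$ matrices $G_k$ in one fold.

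**Lemma 1 (Invertibility on the cone).** With probability at least $1-2^{s+1}d\exp(-R\kappa/(171s))$,
$$
\|\beta\|_1\le\frac{32s}{\kappa}\,\|\hat\Sigma\beta\|_\infty\qquad\text{for all }\beta\in\mathcal C.
$$

**Remark 2 (Sample size).** Appendix E.2 of Hao et al. (2020) needs every entry of $\hat\Sigma-\Sigma$ to be at most $\kappa/(32s)$ in absolute value. Its concentration bound gives this when $R\gtrsim s^2/\kappa^2$, but (1) supplies only $R\gtrsim s^2/\kappa$. Lemma 1 works under the latter condition because the same number $u^\top\Sigma u$ bounds the signal from below and the variance from above.

### 4.2 The regularization parameter

The original statement prints $\lambda_0=H\sqrt{T\log(2d/\delta)/N}$. Its proof takes a union bound over folds, which replaces $\delta$ by $\delta/T$. Our $\lambda$ differs from the resulting value only by a constant factor. No proof can keep the printed value, as the next result shows. It plays no part in the proof of Theorem 1.

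**Proposition 1 (The printed parameter is too small).** Let $\gamma=1/10$, $\delta=1/30$, $s=L=1$, $T=\Theta(\log d)$ and $N=Td^5$. For all large $d$ there is an instance with $\Sigma=I$ on which Algorithm 1, run with $\lambda_0$, has error at least $d^{1/6}/(20\sqrt N)$ with probability greater than $2\delta$.

On this instance (1) would give an error of $\mathrm{polylog}(d)/\sqrt N$. The harm done by under-regularizing the Lasso is well known in regression (Bellec, 2018).

## 5 Sparsity-Aware Batch Policy Optimization

*Lasso fitted Q-iteration* runs steps 1 and 2 of Algorithm 1 with $\mathsf A_*$ in place of $\mathsf A_\pi$. It outputs a policy $\hat\pi$ that is greedy for $Q_T$.

**Theorem 2 (Error of the learned policy).** Under the hypotheses of Theorem 1, with probability at least $1-\delta$,
$$
\|v^*-v^{\hat\pi}\|_\infty\le146\,H\eta.
$$
For $T=\Theta(H\log(NH))$, this is $\lesssim\frac s\kappa\sqrt{\log(d/\delta)/(N(1-\gamma)^7)}$.

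**Theorem 3 (Minimax lower bound).** Let $\gamma\ge2/3$, $4\le s\le d$, $0<\kappa\le1/2$ and $N=KL\ge sH/\kappa$. There are two instances that differ only in $P$, satisfy Assumptions 1 and 2 with $C_{\min}(\Sigma,s)=\kappa$, and have the following property. For every learning algorithm, on at least one of the two, its output $\hat\pi$ satisfies
$$
\mathbb P\left(v^*_{\xi_0}-v^{\hat\pi}_{\xi_0}\ge\frac1{60}\sqrt{\frac{s}{\kappa N(1-\gamma)^3}}\right)\ge\frac14.
$$

**Remark 3.** The case $\kappa=1/2$ gives the lower bound of Hao et al. (2020), without the factor $L$ in their sample size condition. Their construction also needs $s\ge4$, since it compares two of $s/2$ models. Their appendix states a variant with $s/\kappa$ replaced by
$$
1+\chi^2=\sup_{w\ne0,\ \operatorname{supp}w\subseteq\mathcal K}\frac{(\mathbb E_{\mu^*}\phi^\top w)^2}{w^\top\Sigma w},
$$
where $\mu^*$ is the occupancy distribution of an optimal policy. That variant follows too, because $(\mathbb E_{\mu^*}\phi^\top w)^2\le\|w\|_1^2\le(s/\kappa)\,w^\top\Sigma w$ for such $w$.

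## 6 Conclusion

The guarantees for Lasso fitted Q-evaluation and Q-iteration need the empirical covariance to be accurate only on one fixed vector per sign pattern. This gives an elementary proof at the originally stated sample size. The gap between the upper and lower bounds for policy optimization remains as in Hao et al. (2020).

## References

- Azar, M. G., Munos, R. and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
- Bertsekas, D. P. and Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.
- Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37.
- Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.
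- Candès, E. J. and Plan, Y. (2011). A probabilistic and RIPless theory of compressed sensing. arXiv:1011.3854.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Dobriban, E. and Fan, J. (2016). Regularity properties for sparse regression. arXiv:1305.5198.
- Duan, Y. and Wang, M. (2020). Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516.
- Gautier, E. and Tsybakov, A. B. (2011). High-dimensional instrumental variables regression and confidence sets. The 2012 version is arXiv:1812.11330.
- Golowich, N., Moitra, A. and Rohatgi, D. (2023). Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457.
- Hao, B., Duan, Y., Lattimore, T., Szepesvári, C. and Wang, M. (2020). Sparse feature selection makes batch reinforcement learning more sample efficient. arXiv:2011.04019.
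- Hao, B., Lattimore, T., Szepesvári, C. and Wang, M. (2021). Online sparse reinforcement learning. arXiv:2011.04018.
- Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. arXiv:1106.1151.
- Singh, S. P. and Yee, R. C. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning* 16.
- Tran, N. P., Nika, A., Radanovic, G., Tran-Thanh, L. and Mandal, D. (2025). Sparse offline reinforcement learning with corruption robustness. arXiv:2512.24768.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van de Geer, S. (2018). On tight bounds for the Lasso. arXiv:1804.00989.
- Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. *Journal of Machine Learning Research* 11, 3519–3540.
- Zhao, T., Shi, C., Qi, Z. and Wang, L. (2026). Sparse additive off-policy evaluation for reinforcement learning with potentially limited number of trajectories. arXiv:2608.22595.

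# Appendix

Appendix A contains the complete proof of the main theorem. Appendices B and C prove the policy optimization bounds, and Appendix D proves Proposition 1. Appendix E states the textbook inequalities that we use.

## A Proofs of off-policy policy evaluation

### A.1 Proof of Theorem 1: Lasso fitted Q-evaluation

**Step 1: Regression noise.** Fix $t$ and condition on the earlier folds, so that $V_t:\mathcal X\to[0,H]$ is fixed. By Assumption 1, $PV_t=\phi^\top\bar w$ for a vector $\bar w$ supported on $\mathcal K$. Put
$$
\Delta=\hat w_t-\bar w,\qquad g=\frac1n\sum_{i=1}^n\phi(x_i,a_i)\big(V_t(x_i')-PV_t(x_i,a_i)\big).
$$
Given the preceding transitions and $(x_i,a_i)$, each coordinate of the $i$th summand has mean zero and lies in an interval of length at most $H$. By the Azuma–Hoeffding inequality, $\|g\|_\infty\le\lambda/4$ except with probability $2de^{-9\ell/8}\le\delta/(2T)$.

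By (2), the conclusion of Lemma 1 holds for this fold except with probability $2^{s+1}de^{-s-\ell}\le\delta/(2T)$. So both events hold in all folds with probability at least $1-\delta$. Steps 2 and 3 take place on this event.

**Step 2: The optimality equation.** Since $\hat w_t$ minimizes the Lasso objective,
$$
\hat\Sigma\Delta=g-\tfrac\lambda2\zeta,\qquad\text{where }\|\zeta\|_\infty\le1\text{ and }\zeta_j\hat w_{t,j}=|\hat w_{t,j}|\text{ for all }j. \tag{3}
$$
Hence $\|\hat\Sigma\Delta\|_\infty\le3\lambda/4$. For $j\notin\mathcal K$ we have $\Delta_j=\hat w_{t,j}$, so $\Delta_j(\hat\Sigma\Delta)_j\le-\lambda|\Delta_j|/4$. Summing over all coordinates gives
$$
0\le\Delta^\top\hat\Sigma\Delta\le\tfrac{3\lambda}4\|\Delta_{\mathcal K}\|_1-\tfrac\lambda4\|\Delta_{\mathcal K^c}\|_1.
$$
Thus $\Delta\in\mathcal C$, and Lemma 1 yields
$$
\|\phi^\top\hat w_t-PV_t\|_\infty\le\|\Delta\|_1\le\frac{24s\lambda}{\kappa}=\frac{72\eta}{H}.
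$$

**Step 3: Contraction.** The Bellman equation gives
$$
Q_t-Q^\pi=\gamma(\phi^\top\hat w_t-PV_t)+\gamma P\big(\Pi\mathsf A_\pi Q_{t-1}-\Pi\mathsf A_\pi Q^\pi\big).
$$
Therefore $\|Q_t-Q^\pi\|_\infty\le72\eta/H+\gamma\|Q_{t-1}-Q^\pi\|_\infty$. Since $\gamma^T\le1/N$ and $\eta\ge H\sqrt{\ell/N}\ge H/N$,
$$
\|Q_T-Q^\pi\|_\infty\le72\eta+\gamma^TH\le73\eta. \tag{4}
$$

**Step 4: Monte Carlo error.** Given the data, $\hat v$ is an average of $N$ independent variables in $[0,H]$. When (4) holds, their mean is within $73\eta$ of $v^\pi_{\xi_0}$. By the Azuma–Hoeffding inequality, $\hat v$ is within $H\sqrt{\log(2/\delta)/(2N)}\le\eta$ of that mean except with probability $\delta$. ∎

### A.2 Proof of Lemma 1: one test vector per sign pattern

For $\sigma\in\{\pm1\}^{\mathcal K}$, consider the compact convex set
$$
B_\sigma=\{\beta\in\mathbb R^d:\ \sigma^\top\beta_{\mathcal K}=1,\ \|\beta\|_1\le4\}.
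$$
Its points satisfy $\|\beta_{\mathcal K}\|_1\ge1$ and $\|\beta_{\mathcal K^c}\|_1\le3$, so $B_\sigma\subseteq\mathcal C$. Conversely, any nonzero $\beta\in\mathcal C$, divided by $\|\beta_{\mathcal K}\|_1$, lies in some $B_\sigma$. It suffices to prove the claim on each of these sets.

Let $u$ minimize $\beta^\top\Sigma\beta$ over $B_\sigma$, and put $\alpha=u^\top\Sigma u$. The vector $u$ is deterministic. First-order optimality and Definition 1 give
$$
\beta^\top\Sigma u\ \ge\ \alpha\ \ge\ \kappa\|u_{\mathcal K}\|_2^2\ \ge\ \kappa/s\qquad\text{for all }\beta\in B_\sigma. \tag{5}
$$

Each $G_k$ is positive semidefinite with entries in $[-1,1]$. So $|(G_ku)_j|\le4$, and the Cauchy–Schwarz inequality for $G_k$ gives
$$
\mathbb E\big[(G_ku)_j^2\big]\le\mathbb E\big[(G_k)_{jj}\,u^\top G_ku\big]\le\alpha.
$$
Apply Bernstein's inequality to each coordinate, with $b=8$ and $t=\alpha/8$. It shows that $\|(\hat\Sigma-\Sigma)u\|_\infty\le\alpha/8$ except with probability $2de^{-3R\alpha/512}\le2de^{-R\kappa/(171s)}$. On this event, (5) implies that every $\beta\in B_\sigma$ satisfies
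$$
4\|\hat\Sigma\beta\|_\infty\ \ge\ \beta^\top\hat\Sigma u\ \ge\ \alpha-4\cdot\frac\alpha8\ \ge\ \frac{\kappa}{2s}\ \ge\ \frac{\kappa}{8s}\|\beta\|_1.
$$
A union bound over the at most $2^s$ sign patterns completes the proof. ∎

## B Proof of Theorem 2: Lasso fitted Q-iteration

Steps 1–3 of Appendix A.1 apply verbatim with $\mathsf A_*,Q^*$ in place of $\mathsf A_\pi,Q^\pi$. So $\|Q_T-Q^*\|_\infty\le73\eta$ with probability at least $1-\delta$. For $a=\hat\pi(x)$, greediness then gives $v^*(x)-Q^*(x,a)\le146\eta$. Also $Q^*(x,a)-v^{\hat\pi}(x)=\gamma P(v^*-v^{\hat\pi})(x,a)$. Adding the two relations gives
$$
\|v^*-v^{\hat\pi}\|_\infty\le146\eta+\gamma\|v^*-v^{\hat\pi}\|_\infty,
$$
which rearranges to the claim. ∎

## C Proof of Theorem 3: minimax lower bound of policy optimization

**Step 1: Two instances.** Let $m\ge4$ be the power of two in $(s/2,s]$. Let $h_1,\dots,h_m\in\{\pm1\}^m$ be the mutually orthogonal rows of a Hadamard matrix. Put
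$$
p=1-\gamma\le\frac13,\qquad\varepsilon=\frac18\sqrt{\frac{mp}{\kappa N}}\le\frac p8.
$$
The states are $0$ and $1$, the reward is $r(x,a)=x$, and $\xi_0$ is the point mass at $1$. An action is a pair $(i,z)\in[m-1]\times\{\pm1\}^{d-m}$. A state-action pair has *label* $c=i$ in state $1$ and $c=m$ in state $0$. Its feature vector is $(h_c,z)$.

In the instance $M_\pm$, the state switches with probability $p\mp\varepsilon$ at label $1$, with probability $p\pm\varepsilon$ at label $2$, and with probability $p$ otherwise. The law $P_c$ of the next state depends only on the label. So Assumption 1 holds with $\mathcal K=[m]$ and $\psi(x')=m^{-1}\sum_ch_cP_c(x')$.

**Step 2: The covariance.** Episodes start in a uniformly random state. The behavior policy draws $z$ uniformly. Independently, it gives probability $2\kappa/m\le1/m$ to each of $i=1,2$, and spreads the rest evenly over the other values of $i$.

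In both instances, the state then switches with probability $p$ from either side, so it stays uniform. At every step, label $c$ thus has the same probability $\mu_c\ge\kappa/m$, with equality for $c=1,2$. Hence
$$
\Sigma=\operatorname{diag}\Big(\sum_c\mu_ch_ch_c^\top,\ I_{d-m}\Big).
$$
The first block has eigenvalues $m\mu_c$. So the least eigenvalue of $\Sigma$ is $\kappa$, attained at the $s$-sparse vector $(h_1,0)$. It follows that $C_{\min}(\Sigma,s)=\kappa$.

**Step 3: The gap in values.** Suppose that a policy leaves state $1$ with probability $q$. Its values solve
$$
v_1=1+\gamma\big((1-q)v_1+qv_0\big),\qquad v_0=\gamma\big(pv_1+(1-p)v_0\big).
$$
Thus $v_0=bv_1$ and $v_1=1/(p+bq)$, where $b=\gamma/(1+\gamma)\in[2/5,1/2]$. An optimal policy has $q=p-\varepsilon$. Any policy with $q\ge p$ therefore loses at least
$$
\frac{b\,\varepsilon}{(1+b)^2p^2}\ \ge\ \frac{\varepsilon}{5p^2}\ \ge\ \frac1{60}\sqrt{\frac{s}{\kappa Np^3}}.
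$$
Let $E$ be the event that, in state $1$, the output $\hat\pi$ gives at least as much probability to $i=2$ as to $i=1$. Then $q\ge p$ on $E$ in $M_+$, and $q\ge p$ on $E^c$ in $M_-$.

**Step 4: Testing.** Let $\mathbb P_\pm$ be the law of the data and the algorithm's randomness under $M_\pm$. The instances differ only at labels $1$ and $2$, which are visited $2\kappa N/m$ times in expectation. There the switching probabilities differ by $2\varepsilon$ and lie in $[p/2,1/2]$. The chain rule for relative entropy gives
$$
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{2\kappa N}{m}\cdot\frac{(2\varepsilon)^2}{p/4}=\frac12.
$$
By Pinsker's inequality, $\mathbb P_+(E)+\mathbb P_-(E^c)\ge1/2$. So one of the two terms is at least $1/4$. ∎

## D Proof of Proposition 1: the printed regularization parameter

**Step 1: The instance.** Take states $0,1,\star$ with rewards $0,1,1/2$, actions $z\in\{\pm1\}^{d-1}$ and features $\phi(x,z)=(1,z)$. The next state is always uniform on $\{0,1\}$, so $s=1$. The behavior policy is uniform, so $\Sigma=I$.

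The target policy is uniform at $0$ and $1$, and plays a fixed action $\nu$ at $\star$. Let $\xi_0$ be the point mass at $\star$. Then $v^\pi_{\xi_0}=H/2$, where $H=10/9$. Each fold has $n=d^5$ transitions.

**Step 2: The iterates.** In each fold put $g=n^{-1}\sum_i\phi(x_i,a_i)(x_i'-1/2)$. We have $\mathbb E\|\hat\Sigma-I\|_F^2\le d^2/n$ and $\mathbb E\|g\|_2^2=d/(4n)$. By Markov's inequality, with probability $1-O(T/d)$ all folds satisfy
$$
\|\hat\Sigma-I\|_F\le1/d,\qquad\|g\|_2\le d/(4\sqrt n).
$$
Work on this event, and suppose that $\hat w_{t-1,1}\in[0,1]$, as holds for $t=1$. Then the targets $x_i'+\gamma\hat w_{t-1,1}$ are not clipped. So $\bar w=(c,0,\dots,0)$ with $c\in[1/2,3/5]$, and (3) holds with this $g$ and $\lambda=\lambda_0$. For large $d$ it gives
$$
\|\Delta\|_2\le2\|g\|_2+\sqrt d\,\lambda_0\le d/\sqrt n.
$$
Hence $\hat w_{t,1}\in[0,1]$, and by induction these facts hold for all $t$. In the last fold, (3) now gives $\|\Delta-g\|_\infty\le\lambda_0/2+1/\sqrt n$.

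**Step 3: Spurious coordinates.** For $j\ge2$, it follows that $|\hat w_{T,j}|\ge1/\sqrt n$ whenever
$$
2\sqrt n\,|g_j|\ge H\sqrt{\log(2d/\delta)}+4.
$$
Unconditionally, the variables $2\sqrt n\,g_j$, $j\ge2$, are independent normalized sums of $n$ independent uniform signs. By the Berry–Esseen theorem and the Gaussian tail estimate, each displayed event has probability $d^{-H^2/2+o(1)}=d^{-50/81+o(1)}$.

Since $31/81>1/3$, Chebyshev's inequality shows that at least $d^{1/3}$ of these events occur with probability $1-o(1)$. Thus $w'=(\hat w_{T,j})_{j\ge2}$ satisfies $\|w'\|_2\ge d^{1/6}/\sqrt n$ with probability $1-o(1)$.

**Step 4: The target action.** The output is $\hat v=\Pi(1/2+\gamma\hat w_{T,1}+\gamma\nu^\top w')$, and $\hat w_T$ does not depend on $\nu$. Draw $\nu$ uniformly. Given the data, $\nu^\top w'$ is symmetric, with second moment $\|w'\|_2^2$ and fourth moment at most $3\|w'\|_2^4$. By the Paley–Zygmund inequality, each of the events $\pm\nu^\top w'\ge\|w'\|_2/2$ has probability at least $3/32$.

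On one of these two events, $|\hat v-H/2|\ge\min\{H/2,\|w'\|_2/20\}$. Averaging over $\nu$ shows that some fixed $\nu$ gives an error of at least $d^{1/6}/(20\sqrt N)$ with probability at least $3/32-o(1)$. For large $d$ this exceeds $2\delta$. ∎

## E Supporting lemmas

Theorems 1 and 2 use only the following two inequalities; see Appendix A of Cesa-Bianchi and Lugosi (2006).

**Lemma 2 (Azuma–Hoeffding).** Let $D_1,\dots,D_n$ be martingale differences for a filtration $(\mathcal F_i)$. Suppose that each $D_i$ lies in an $\mathcal F_{i-1}$-measurable interval of length at most $H$. Then, for $t>0$,
$$
\mathbb P\Big(\Big|\frac1n\sum_iD_i\Big|>t\Big)\le2e^{-2nt^2/H^2}.
$$

**Lemma 3 (Bernstein).** Let $X_1,\dots,X_R$ be independent and centered, with $|X_k|\le b$ and $\mathbb EX_k^2\le\alpha$. Then, for $t>0$,
$$
\mathbb P\Big(\Big|\frac1R\sum_kX_k\Big|>t\Big)\le2\exp\Big(-\frac{Rt^2}{2\alpha+2bt/3}\Big).
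$$

Appendix C uses Pinsker's inequality, $|\mathbb P(E)-\mathbb Q(E)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2}$, and the bound $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(q'))\le(q-q')^2/(q'(1-q'))$. Both are in Chapter 2 of Tsybakov (2009).

Appendix D uses two further classical facts. By the Berry–Esseen theorem, the distribution function of a normalized sum of $n$ independent uniform signs is uniformly within $n^{-1/2}$ of the standard normal one. By the Paley–Zygmund inequality, $\mathbb P(Z\ge\mathbb EZ/4)\ge\frac9{16}(\mathbb EZ)^2/\mathbb EZ^2$ for any $Z\ge0$ with $0<\mathbb EZ^2<\infty$.
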